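\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\der}{\,\mathrm d}
\newcommand{\Op}{\mathcal O_\pi}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}

\title{Provable acceleration of the Nesterov sampler\\
for all smooth strongly convex potentials\\
and the exact exponent $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

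\begin{document}
\maketitle

\begin{abstract}
The Nesterov sampler adds temporally correlated Gaussian noise to
Nesterov's recurrence and uses one gradient per step. On Gaussian targets
its cost grows like $\kappa^{1/2}$ in the condition number $\kappa$. What
happens for a general target? We prove that, for every strongly convex
potential with Lipschitz gradient, the sampler reaches any fixed total
variation error from a cold start after $\kappa^{3/5}$ gradient
evaluations, up to a polynomial in the dimension and $\log\kappa$. No
regularity of the Hessian is assumed and no accept/reject step is added.
The exponent is below the $5/6$ known for randomized midpoint schemes and
the $2/3$ known for exact simulation of kinetic Langevin dynamics. The
proof shows that, at step size $h$, the sampler can be given an exactly
invariant law close to the Gibbs measure essentially by moving its
position a distance of order $h^4$ per step. We further prove that no
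choice of step size and momentum improves the exponent, already in
dimension three. The worst-case exponent of the sampler is therefore
exactly $3/5$.
\end{abstract}

\section{Introduction}

Sampling from a Gibbs measure $\mu\propto e^{-U}$ on $\R^d$ is expensive
when the potential is ill-conditioned. If $U$ is $m$-strongly convex and
$\nabla U$ is $L$-Lipschitz, the difficulty is measured by $\kappa=L/m$.
In optimization, the method of \citet{nesterov} lowers the cost from order
$\kappa$ to order $\kappa^{1/2}$ with a two-step recurrence whose
coefficients are constant. Kinetic Langevin dynamics has the corresponding
speed-up in continuous time \citep{clw,lu}. How much of it is kept by an
equally simple recurrence is a different matter, because discretization
errors accumulate over the long relaxation time.

Many standard discretizations are noisy heavy-ball recurrences, and they
inherit the obstruction to acceleration found by \citet{gtd}; see
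\citet{br-strang} and \citet{sharma}. This led \citet{sharma} to construct
a sampler, called NS below, whose deterministic part is Nesterov's
recurrence. That paper proves relaxation in order $\kappa^{1/2}$ steps for
Gaussian targets. For general strongly convex potentials it proves
relaxation in order $\kappa$ steps, together with accelerated decay of an
energy down to a level of order $d\sqrt\kappa$. Its experiments show
square-root growth of the cost, and it leaves open whether NS has an
acceleration guarantee in general.

\paragraph{Contributions.} We determine the dependence on $\kappa$ of the
worst-case cost of NS from a cold start.
\begin{itemize}
\item NS is accelerated on the whole class of strongly convex potentials
with Lipschitz gradient. Total variation error $\varepsilon$ is reached
with
\[
\operatorname{poly}\bigl(d,\log(\kappa/\varepsilon)\bigr)
\bigl(\kappa^{3/5}\varepsilon^{-2/5}+\kappa^{1/2}\varepsilon^{-1}
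+\varepsilon^{-2}\bigr)
\]
gradient evaluations (Theorem~\ref{thm:upper}). This is the main result.
To our knowledge, the smallest exponent previously proved on this class
for an unadjusted discretization is $5/6$ \citep{acz}.

\item The main tool is an approximate invariant density whose one-step
defect is, to leading order, a divergence \emph{in the position alone} of
a flux of size $h^4$ (Lemma~\ref{lem:density}). Its construction uses
bounds on only two derivatives of $U$.

\item The exponent is sharp. For every choice of the two parameters, NS
needs more than $\kappa^{3/5}(\log\kappa)^{-8}$ steps in the worst case
over three-dimensional potentials (Theorem~\ref{thm:lower}).
\end{itemize}
Earlier work, and the sources of the techniques, are discussed next to the
corresponding statements.

\paragraph{Notation and overview.}
We write $|\cdot|$ for the Euclidean norm of vectors and tensors,
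$g=\nabla U$ and $H=\nabla^2U$. The letters $c,C$ denote positive
universal constants which may change from line to line. Measures are
identified with their densities. By rescaling space, we take $L=1$ and
$m=1/\kappa$ in all proofs.

Section~\ref{sec:sampler} recalls NS and rewrites it as a splitting
scheme. Section~\ref{sec:upper} states the acceleration theorem and the
three lemmas on which it rests. Their proofs are in
Appendix~\ref{sec:proofs}. Section~\ref{sec:lower} proves the lower bound.

\section{The Nesterov sampler as a splitting scheme}\label{sec:sampler}

\subsection{The position recurrence}
For $\alpha>0$ and $0<\eta<1$, put $\Gamma=1-\eta$. The positions of NS
satisfy
\begin{align}
Y_{n+1}={}&Y_n+\eta(Y_n-Y_{n-1})
-\alpha\{(1+\eta)g(Y_n)-\eta g(Y_{n-1})\}\nonumber\\
&+(2\alpha/\Gamma)^{1/2}(\theta_0\xi_{n+1}+\theta_1\xi_n),
\label{eq:NS}
\end{align}
where $\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors and
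\[
\theta_0=\frac\Gamma2+\Bigl\{\frac{\eta(1-\eta^2)}2\Bigr\}^{1/2},\qquad
\theta_1=\frac\Gamma2-\Bigl\{\frac{\eta(1-\eta^2)}2\Bigr\}^{1/2}.
\]
We start from $Y_{-1}=Y_0=y_0$, as in the experiments of \citet{sharma}.
That paper uses a time step $\Delta t$ and a friction $\gamma$, with
$\eta=e^{-\gamma\Delta t}$ and $\alpha=\Gamma\Delta t/\gamma$. The two
parametrizations are equivalent. We call $h=(\alpha L)^{1/2}$ the step
size.

\subsection{Restoring a velocity with two independent noises}

\begin{lemma}\label{lem:split}
Let $L=1$ and $\Gamma\le1/2$. Let $\xi_n$ and $\zeta_n$ be independent
centred Gaussian vectors with covariances $\varsigma_\xi^2I_d$ and
$\varsigma_\zeta^2I_d$, where
\[
\varsigma_\xi^2=1-\frac\Gamma2-\frac\Gamma{4\eta},\qquad
\varsigma_\zeta^2=\frac{2(1-\Gamma\varsigma_\xi^2)}{1+\eta}.
\]
Set $Y_0=y_0$, $W_0=hg(y_0)-\sqrt2\,\xi_0$ and
\begin{equation}\label{eq:split}
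\begin{aligned}
X_n&=Y_n-h^2g(Y_n),&V_n&=W_n-hg(Y_n),\\
W_{n+1}&=\eta V_n+\sqrt{1-\eta^2}\,\zeta_{n+1},\quad&
Y_{n+1}&=X_n+hW_{n+1}+\sqrt2\,h\,\xi_{n+1}.
\end{aligned}
\end{equation}
Then $(Y_n)_{n\ge0}$ has the law of the sequence \eqref{eq:NS}.
\end{lemma}

\begin{proof}
Eliminating $X,V,W$ gives the deterministic part of \eqref{eq:NS}, with
$Y_{-1}=Y_0$, and the noise
$h\{\sqrt{1-\eta^2}\,\zeta_{n+1}+\sqrt2(\xi_{n+1}-\eta\xi_n)\}$.
In each coordinate, this sequence and the noise in \eqref{eq:NS} both have
variance $\alpha(1+\eta+2\eta^2)$, covariance
$\alpha\{\Gamma/2-\eta(1+\eta)\}$ at lag one, and covariance zero at
larger lags. Both are centred and Gaussian.
\end{proof}

Both variances are $1+O(\Gamma)$. With unit variances, \eqref{eq:split} is
a splitting of the Hessian-free high-resolution dynamics of \citet{lzt},
with position diffusion coefficient equal to the step size; see
\citet{lwwz} for recent results on that dynamics. What matters for us is
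that the position receives its own noise, of size $h$, however small the
friction is.

\section{Acceleration for strongly convex potentials}\label{sec:upper}

\begin{assumption}\label{ass}
The potential $U$ is $m$-strongly convex, $\nabla U$ is $L$-Lipschitz, and
$U(y_0)-\min U\le d$.
\end{assumption}

This is a cold start: the initial position is deterministic. From an
arbitrary point $y$, Nesterov's method finds such a $y_0$ with
$O(\sqrt\kappa\log(2+U(y)-\min U))$ gradients.

\begin{theorem}\label{thm:upper}
There are universal constants $C_1,C_2$ with the following property. Let
Assumption~\ref{ass} hold, let $0<h\le1/2$ and
$D\ge\max\{C_2,d\log(\kappa/h)\}$, and take
\[
\alpha=h^2/L,\qquad\eta=1-h/\sqrt\kappa,\qquad
N=\lceil D^{C_1}\sqrt\kappa/h\rceil .
\]
Then, for $N\le n\le Ne^D$, the sampler \eqref{eq:NS} satisfies
\begin{equation}\label{eq:main}
\TV(\Law(Y_n),\mu)\le D^{C_2}\varepsilon_h,\qquad
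\varepsilon_h=\kappa^{1/4}h^{5/2}+h+\kappa^{-1/4}h^{1/2}.
\end{equation}
In particular, error $\varepsilon\in(0,1/2]$ is reached with at most
\begin{equation}\label{eq:cost}
\{d\log(2\kappa d/\varepsilon)\}^{C}
\bigl(\kappa^{3/5}\varepsilon^{-2/5}+\kappa^{1/2}\varepsilon^{-1}
+\varepsilon^{-2}\bigr)
\end{equation}
gradient evaluations.
\end{theorem}

To obtain \eqref{eq:cost}, let $D$ be a large universal multiple of
$d\log(2\kappa d/\varepsilon)$ and take
$h=(3D^{C_2})^{-2}\min\{\varepsilon^{2/5}\kappa^{-1/10},\varepsilon,
\varepsilon^2\kappa^{1/2}\}$.

On the same class of potentials, \citet{acz} obtain the cost
$\widetilde O(\kappa^{5/6}d^{5/3}\varepsilon^{-2/3})$ for a randomized
midpoint scheme from a warm start. Exact simulation of the kinetic
Langevin diffusion gives $\widetilde O(\kappa^{2/3}d^{1/3})$ \citep{ccrz}.
Metropolis-adjusted randomized HMC, with a prescribed step size and the
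usual duration laws, \emph{needs} order $\kappa^{2/3}$ gradients up to
logarithms, in dimension $O(\log\kappa)$ \citep[Theorem~2]{br-res}. NS
therefore has a strictly smaller worst-case exponent than that method. The
square-root bounds of \citet{br-pers,br-res} for adjusted discretizations
assume a Lipschitz Hessian. Event-driven algorithms attain the exponent
$1/2$ on the full class, with better dependence on $d$ and $\varepsilon$
than \eqref{eq:cost} \citep{luluo,cclz,ygc}. Theorem~\ref{thm:upper} does
not improve on those query bounds. It says what Nesterov's recurrence
achieves when nothing but Gaussian noise is added to it.

\begin{remark}
We have not tracked the power of $d$. Also, \eqref{eq:main} covers a
finite, although exponentially long, horizon from a cold start. We make no
claim about arbitrary initial states, which are the setting of the
heavy-ball obstruction in \citet{sharma}, or about the invariant measure
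of NS.
\end{remark}

We now fix the conventions for the proof. Let the minimizer be $0$, with
$U(0)=0$. Mollifying $U$ preserves $m$ and $L$, and total variation is
lower semicontinuous under weak convergence. We may therefore assume that
$U$ is smooth, that its derivatives of each order $\ge2$ are bounded, and
that $U(y_0)\le2d$. No estimate will depend on derivatives of order above
two. We may also assume $D^{C_2}\varepsilon_h\le1$. Note that
\[
\Gamma=h/\sqrt\kappa,\qquad \varepsilon_h=h^3/\sqrt\Gamma+h+\sqrt\Gamma.
\]
We write $A\lesssim B$ for $A\le D^CB$, with $C$ independent of $C_2$. The
constant $C_2$ is chosen last, so every quantity $\lesssim\varepsilon_h$
is as small as we need. A quantity is \emph{negligible} if it is at most
$e^{-cD^4}$.

Let $\cE(x,v)=U(x)+|v|^2/2$ and $\mathsf E=D+\cE$, and let
$\pi\propto e^{-\cE}$ be the Gibbs density on $\R^{2d}$. For a scalar or
tensor-valued Schwartz function $a$, we write $a=\Op(\beta)$ if
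\begin{equation}\label{eq:class}
|\nabla_v^ja|\le\beta\,\mathsf E^{C_j}e^{C\sqrt h\,\mathsf E}\,\pi,
\qquad j\ge0,
\end{equation}
where $C_j$ depends only on $j$. No bound on $x$-derivatives is included.
Let $\mathsf P$ be the action on densities of the step
$(X_n,V_n)\mapsto(X_{n+1},V_{n+1})$ in \eqref{eq:split}, with unit noise
variances. Theorem~\ref{thm:upper} follows from three lemmas.

\begin{lemma}\label{lem:density}
There is a function $\rho=\pi+\Op(h)$ such that
\[
\mathsf P\rho-\rho=\dv_x\Op(h^4)+\Op(h^6+\Gamma h).
\]
\end{lemma}

\begin{lemma}\label{lem:exact}
There are probability densities $\nu,\lambda$, a Markov kernel
$\mathsf T$, and numbers $p\lesssim h^6+\Gamma h$ and $\beta\lesssim h^4$
such that $\sup|\nu/\pi-1|\lesssim h$ and $\nu$ is invariant for the
following \emph{corrected chain}:
\begin{itemize}
\item[(a)] make one step of $\mathsf P$;
\item[(b)] independently, with probability $p$, replace the state by a
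fresh sample from $\lambda$;
\item[(c)] apply $\mathsf T$.
\end{itemize}
Say that (c) \emph{fails} if it changes the velocity or moves the position
by more than $\beta$. In stationarity, this has negligible probability.
\end{lemma}

\begin{lemma}\label{lem:mix}
If the corrected chain starts from a density at most $e^{D^3}\nu$, then its
$\chi^2$ divergence from $\nu$ is at most $h^2$ after any number
$n\ge D^C/\Gamma$ of steps.
\end{lemma}

These lemmas explain the exponent. A displacement of size $h^4$ can be
absorbed in the position noise at a cost $h^6$ in relative entropy. Mixing
takes about $\sqrt\kappa/h$ steps. Hence we need $h^5\sqrt\kappa\ll1$,
which gives $h\approx\kappa^{-1/10}$ and $\kappa^{3/5}$ steps. A
displacement of size $h^3$ would give only $\kappa^{2/3}$. It is essential
that the velocity is not displaced, since its noise has size $\sqrt\Gamma$,
which is then about $h^3$.

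Modified invariant densities are standard in the error analysis of
Langevin integrators \citep{kopec,lms}, and \citet{sharma} uses one to
prove second order accuracy. Those arguments involve high derivatives of
$U$, which we do not control. We replace them by an Euler--Maclaurin
resummation, which uses the smoothing by the position noise, and by a
weighted Hodge decomposition, which uses convexity. The latter is
estimated with the semigroup on one-forms, in the manner of \citet{bakry}
and \citet{el}. Lemma~\ref{lem:mix} is a discrete version of the
hypocoercivity argument of \citet{dms}, with the scaling of \citet{clw}
and \citet{fll}. Absorbing shifts in Gaussian noise is also the principle
behind \citet{acz}.

\section{Optimality of the exponent}\label{sec:lower}

The obstruction is absent at zero noise. We use one fast coordinate $x$
and two slow coordinates $u_1,u_2$ of equal frequency. A ripple in the
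potential, finer than one step, acts as extra noise and heats $x$. The
amplitude of the ripple depends on $u_1$, while $x^2$ exerts a force on
$u_2$. Thus $u_1$ drives $u_2$ at resonance. Fine cosine perturbations
were used in lower bounds for MALA by \citet{mala}, and a different
potential with fast and slow coordinates is used by \citet{br-res}.

\begin{theorem}\label{thm:lower}
There is a universal $\kappa_0$ with the following property. Let
$\kappa\ge\kappa_0$, $d\ge3$, $\alpha>0$, $0<\eta<1$ and
$1\le n\le\kappa^{3/5}(\log\kappa)^{-8}$. Then there are
$U\in C^\infty(\R^d)$ and $y_0$ satisfying Assumption~\ref{ass} for which
$\TV(\Law(Y_n),\mu)\ge1/2$.
\end{theorem}

Fix $d\ge3$ and $\varepsilon<1/2$, and consider the least $n$ for which
some $(\alpha,\eta)$ gives error at most $\varepsilon$ whenever
Assumption~\ref{ass} holds. By Theorems~\ref{thm:upper}
and~\ref{thm:lower}, it equals $\kappa^{3/5}$ up to powers of
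$\log\kappa$.

\begin{proof}
We take $d=3$, since independent Gaussian coordinates can be added, and
$y_0=0$. Put $T=\min\{n,1/\Gamma\}$ and $\ell=(\log\kappa)^2$. The symbol
$o(1)$ refers to $\kappa\to\infty$, uniformly in $\alpha,\eta,n$.

\textbf{Step 1: quadratic potentials.}
We may suppose that the error is below $1/2$ for both $|y|^2/2$ and
$|y|^2/(2\kappa)$. In both cases $Y_n$ is a centred Gaussian, so its
variance is within a constant factor of the target variance. It is at
least $2\alpha\theta_0^2/\Gamma\ge\alpha/2$. The first potential therefore
gives $\alpha\le C$.

For the second, put $b=\alpha/\kappa$. The impulse response of
\eqref{eq:NS} satisfies $r_{-1}=0$, $r_0=1$ and
\[
r_k-r_{k-1}=\eta(1-b)(r_{k-1}-r_{k-2})-br_{k-1}.
\]
The characteristic roots $z_1,z_2$ lie in the unit disc and
$z_1z_2\le\eta$. Hence $|r_k|=|\sum_{j\le k}z_1^jz_2^{k-j}|\le2T$ for
$k<n$. The recurrence then gives
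$|r_k-r_{k-1}|\le1+2bT^2\le C\sqrt T$. Since
$\theta_0r_k+\theta_1r_{k-1}=\Gamma r_k-\theta_1(r_k-r_{k-1})$ and
$\theta_1^2\le2\Gamma$, the variance is at most
$C\alpha(n\Gamma T^2+nT+T^2)\le C\alpha nT$. Thus $\alpha nT\ge c\kappa$,
and
\begin{equation}\label{eq:T}
\kappa^{2/5}\le T\le\kappa^{3/5},\qquad
\alpha^3T\ge c\kappa^3/n^5\ge c\ell^{20}.
\end{equation}

\textbf{Step 2: the potential.}
Define $K,s,\delta,\varrho$ and choose $\omega$ by
\[
K=\ell^{1/4},\quad s^6T=K\ell^{16},\quad\delta=\ell^{-3},\quad
\varrho=s/\ell,\quad s^4\ell^{-8}\le\omega\le2s^4\ell^{-8}.
\]
The value of $\omega$ is fixed in Step~5. We have $\Gamma\le s^6$,
$\omega T\to\infty$ and $\omega^2T\to0$. We use the coordinates
$x=sy_1/\sqrt\alpha$ and $u_i=\omega y_{i+1}/\sqrt\alpha$. In them,
\eqref{eq:split} has step size $s$ for $x$ and $\omega$ for $u_1,u_2$.
Suppose a coordinate has step size $t$, and the corresponding partial
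derivative of the potential is $a$ times that coordinate plus $f$. Then
its pair $\mathsf z$ of components of $(Y,W)$ evolves by
\begin{equation}\label{eq:linear}
\begin{gathered}
\mathsf z_{k+1}=M_{t,a}\mathsf z_k-f_ke_t+\mathsf n_{k+1},\\
M_{t,a}=\begin{pmatrix}1-(1+\eta)t^2a&\eta t\\-\eta ta&\eta\end{pmatrix},
\qquad e_t=\begin{pmatrix}(1+\eta)t^2\\\eta t\end{pmatrix}.
\end{gathered}
\end{equation}
The $\mathsf n_k$ are independent centred Gaussians with covariance
$O(\Gamma+t^2)$. For $a$ near $1$ and $t\in\{s,\omega\}$, the matrix
$(M_{t,a}-I)/t$ is close to a rotation by a right angle. So $M_{t,a}$ has a
well-conditioned eigenbasis, and conjugate eigenvalues of squared modulus
$\eta(1-t^2a)$.

Let $Q_a(\mathsf z)=\sum_{k\ge0}(M_{s,a}^k\mathsf z)_1^2$, so that
$Q_a(\mathsf z)-Q_a(M_{s,a}\mathsf z)=x^2$ for $\mathsf z=(x,w)$. Now put
$b=s^2a$ and $q=(1+\eta)(1-b)$. Summing the series gives
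\begin{align*}
Q_a(x,w)&=\frac{q(\Gamma x+\eta sw)^2+b\{x^2+\eta^2(x-sw)^2\}}
{b(\Gamma+\eta b)(2q+b)}\\
&=\frac1{s^2}\Bigl\{\frac{ax^2+w^2}{2a^2}+O(s)(x^2+w^2)\Bigr\},
\end{align*}
and the expansion may be differentiated in $a$. With $\mathsf n$ the noise
of the $x$ coordinate, put
\[
\sigma^2(a)=\E Q_a(\mathsf n)+\frac{\varrho^2}{32}Q_a(e_s),\qquad
\Phi(t)=\frac12\int_1^{1+t}\sigma^2(a)\der a .
\]
The function $\sigma^2$ and its derivative are bounded near $a=1$. Let
$\chi$ be a fixed smooth cutoff dilated by $\ell$, equal to one on
$[-\ell,\ell]^3$ and supported in $[-2\ell,2\ell]^3$. We take
\[
U=\frac{x^2+u_1^2+u_2^2}2+\chi\Bigl\{\frac\delta2u_2x^2-\Phi(\delta u_2)
+\frac{\varrho^2}4\sqrt{1+\delta u_1}\,\cos\frac x\varrho\Bigr\}.
\]
In the variables $(x,u)$, the Hessian is within $1/4+O(\delta\ell)+o(1)$
of the identity. In the variable $y$, its eigenvalues therefore lie in
$[\omega^2/(2\alpha),2s^2/\alpha]$. This interval is contained in
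$[1/\kappa,1]$, because \eqref{eq:T} gives $s^2/\alpha\to0$ and
$\omega^2\ge\kappa^{-4/5}$. The $(x,u)$-gradient at the origin is
$O(\delta)$. Hence Assumption~\ref{ass} holds and $\mu(u_2^2)\le C$.

On $[-\ell,\ell]^3$, equation \eqref{eq:linear} holds for $x$ with
$a=1+\delta u_2$ and the force $f$ below. It holds for $u_i$ with $a=1$
and the force $f^{(i)}$:
\[
f=-\frac\varrho4\sqrt{1+\delta u_1}\sin\frac x\varrho,\quad
f^{(1)}=\frac{\varrho^2\delta\cos(x/\varrho)}{8\sqrt{1+\delta u_1}},\quad
f^{(2)}=\frac\delta2\{x^2-\sigma^2(1+\delta u_2)\}.
\]
Let $\tau$ be the first time at which one of the six position and velocity
coordinates exceeds $\ell$ in absolute value. The estimates below hold
simultaneously for all $k\le\tau\wedge n$, with probability $1-o(1)$. They
use union bounds and $ne^{-c\ell}\to0$. In particular, all Gaussian
variables of bounded variance that occur are $O(\sqrt\ell)$. Writing
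$a_k=1+\delta u_{2,k}$, we have $|a_{k+1}-a_k|\le C\delta\omega\ell$ for
$k<\tau\wedge n$.

\textbf{Step 3: the fast coordinate.}
Let $\mathsf z_k$ be the pair belonging to $x$, and let
$k_0=(k-\lceil\ell s^{-2}\rceil)_+$. For $k_0\le j<k$ we have
$|(a_j-a_{k_0})x_j+f_j|\le2\varrho$. Solve \eqref{eq:linear} from time
$k_0$ with $a$ frozen at $a_{k_0}$, using
$|M_{s,a}^j|\le Ce^{-s^2j/3}$. The force contributes $O(\varrho/s)$, and
the noise contributes a conditionally Gaussian vector of bounded
covariance. Hence
\begin{equation}\label{eq:fast}
|\mathsf z_k|\le C\sqrt\ell .
\end{equation}
For $k<\tau$, write $Q=Q_{a_k}$ and $M=M_{s,a_k}$, and denote the
associated bilinear form also by $Q$. Expanding $Q(\mathsf z_{k+1})$ gives
\begin{equation}\label{eq:poisson}
x_k^2-\sigma^2(a_k)=\frac{\varrho^2\delta}{32}Q(e_s)\,u_{1,k}
+Q(\mathsf z_k)-Q(\mathsf z_{k+1})+\mathsf m_k+\mathsf m_k',
\end{equation}
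where, with $Q$ held fixed in the expectation,
\begin{align*}
\mathsf m_k&=2Q(M\mathsf z_k-f_ke_s,\mathsf n_{k+1})
+Q(\mathsf n_{k+1})-\E Q(\mathsf n),\\
\mathsf m_k'&=-2f_kQ(M\mathsf z_k,e_s)
-\frac{\varrho^2}{32}(1+\delta u_{1,k})Q(e_s)\cos(2x_k/\varrho).
\end{align*}
The variables $\mathsf m_k1_{\{k<\tau\}}$ are martingale differences,
conditionally sub-exponential on the scale $\ell/s$.

The terms $\mathsf m_k'$ and $f_k^{(1)}$ are almost martingale
differences. To see this for $k\ge1$, condition on all noise up to time
$k$ except the position noise of $x$ at step $k$. Then $x_k$ is Gaussian
with variance between $s^2$ and $2s^2$, and the other five coordinates are
fixed. Consider the event that $k\le\tau$ and these five coordinates are
bounded by $\ell$. It is determined by the conditioning and contains
$\{k<\tau\}$. On it, both terms have conditional mean $O(e^{-\ell^2/3})$,
because $s/\varrho=\ell$. Their sub-exponential scales are $O(1)$ and
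$O(\varrho^2)$. Bernstein's inequality for martingales now gives, for
deterministic weights with $|w_j|\le1$ and $\sum|w_j|\le2T$,
\begin{equation}\label{eq:mart}
\Bigl|\sum_{j<k}w_j(\mathsf m_j+\mathsf m_j')\Bigr|
\le C\frac\ell s\sqrt{T\ell},\qquad
\Bigl|\sum_{j<k}w_jf_j^{(1)}\Bigr|\le C\varrho^2\sqrt{T\ell}.
\end{equation}

\textbf{Step 4: the slow coordinates.}
A left eigenvector of $M_{\omega,1}$, equal to $(1,\ii)+o(1)$, gives a
complex coordinate $\mathsf u_i$ with $\re\mathsf u_i=u_i$ and
\[
\mathsf u_{i,k+1}=z\mathsf u_{i,k}-\ii\mathsf c\,\omega f_k^{(i)}
+\epsilon_{i,k+1}.
\]
Here $z=1-\ii\omega(1+o(1))$, $|z|^2=\eta(1-\omega^2)$ and
$\mathsf c=1+o(1)$. In particular, $\sum_{j<n}|z|^j\le2T$ and $|z|^T\ge c$.
Let $\epsilon_{i,0}$ be the centred part of $\mathsf u_{i,0}$, whose mean
is $O(\omega)$, and put
$\mathsf u^0_{i,k}=\sum_{j\le k}z^{k-j}\epsilon_{i,j}$. These two Gaussian
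processes are independent and have bounded variance. By \eqref{eq:mart},
$\mathsf u_{1,k}=\mathsf u_{1,k}^0+O(s)$.

We insert \eqref{eq:poisson} into the equation for $\mathsf u_2$. By
\eqref{eq:mart}, the martingale terms contribute at most
$C\delta\omega\ell^{3/2}\sqrt T/s\le C\sqrt K\ell^{-3/2}$. We sum the
differences of $Q$ by parts, using $|z-1|\le2\omega$ and the bound on
$a_{k+1}-a_k$. They contribute at most
\[
C\delta\omega\,\ell^2s^{-2}(1+\omega T+\delta\ell\omega T)\le CK/\ell .
\]
Finally, $Q(e_s)=1/2+O(\delta\ell)$, and
$K'=\omega\delta^2\varrho^2T/128$ lies in $[K/128,K/64]$. Therefore
\begin{equation}\label{eq:slow}
\mathsf u_{2,k}=\mathsf u_{2,k}^0+K'\Sigma_k+o(1),\qquad
\Sigma_k=-\frac{\ii\mathsf c}T\sum_{j<k}z^{k-1-j}\re\mathsf u_{1,j}^0 .
\end{equation}
The variable $\Sigma_k$ is Gaussian with bounded variance. With
\eqref{eq:fast}, this shows that all six coordinates are
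$O(K\sqrt\ell)=o(\ell)$ at time $\tau\wedge n$. Thus $\tau>n$, and
\eqref{eq:slow} holds for $k=n$, with probability $1-o(1)$.

\textbf{Step 5: resonance.}
Exchanging the two sums gives
\[
\Sigma_n=-\frac{\ii\mathsf c}{2T}\sum_{j<n}
\bigl\{(n-j)z^{n-1-j}\epsilon_{1,j}
+O(1/\omega)\,\overline{\epsilon_{1,j}}\bigr\}.
\]
Suppose $T=1/\Gamma$. For $1\le n-j<T$, the velocity noise of $u_1$ at
step $j$ enters $\epsilon_{1,j}$ with coefficient
$(\ii+o(1))\sqrt{2\Gamma}$. It therefore enters $\re\Sigma_n$ with
coefficient $\sqrt{\Gamma/2}\,\{(n-j)T^{-1}\re z^{n-j}+o(1)\}$. The sum of
the squares is at least $c$, since $\omega\to0$ and $\omega T\to\infty$.

Suppose instead $T=n$. The initial noise of $u_1$ enters $\re\Sigma_n$
with coefficient $-\re z^n/\sqrt2+o(1)$. Since $n\omega\to\infty$, we can
choose $\omega$ in its interval so that $z^n>0$.

In both cases $\operatorname{Var}(\re\Sigma_n)\ge c$. By \eqref{eq:slow},
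$|u_{2,n}|>\sqrt K$ with probability $1-o(1)$. The same event has
$\mu$-probability at most $C/K$, which proves the theorem.
\end{proof}

\appendix
\section{Proofs of Section~\ref{sec:upper}}\label{sec:proofs}

\subsection{Preliminary estimates}

We have $0\preceq H\preceq I_d$, $|g|^2\le2U$ and $d\le D$. The convexity
inequality $U(x/2)\le U(x)/2$ gives
\begin{equation}\label{eq:tail}
\int e^{U/2}\der\mu\le2^d,\qquad\int e^{\cE/2}\der\pi\le2^{3d/2}.
\end{equation}
Define the operators
\[
S=-v\cdot\nabla_x,\qquad G=g\cdot\nabla_v,\qquad\Lambda=hS+h^2\Delta_x .
\]
Then $S\pi=(v\cdot g)\pi=-G\pi$, and
\[
e^{t\Lambda}a(x,v)=\E a(x-thv+\sqrt{2t}\,h\xi,v),\qquad
e^{hG}a(x,v)=a(x,v+hg(x)).
\]
Let $\mathsf K_s$ be the push-forward of densities under
$x\mapsto x-sh^2g(x)$, and let $\mathsf O$ be the velocity refreshment,
which preserves $\pi$. With this notation,
\[
\mathsf P=\mathsf K_1e^{hG}e^\Lambda\mathsf O .
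\]
Note that $\pi$, $\nabla_x\pi$ and $\nabla_x^2\pi$ are $\Op(1)$.

\begin{lemma}\label{lem:calc}
Let $a=\Op(\beta)$ and $0\le s\le1$.
\begin{itemize}
\item[(i)] The functions $\nabla_va$, $e^{shG}a$, $\mathsf K_sa$ and the
products of $a$ with $v$, $g$ or $H$ are $\Op(\beta)$. Also,
$(\mathsf O-1)a=\Op(\Gamma\beta)$.
\item[(ii)] We have $\mathsf K_1a-a=h^2\dv_x\int_0^1\mathsf K_s(ga)\der s$.
If $\nabla_xa=\Op(\beta)$, then $\mathsf K_sa-a=\Op(h^2\beta)$.
\item[(iii)] For $1\le t\le3h^{-1/2}$,
\[
|\nabla_v^j(h\nabla_x)^ke^{t\Lambda}a|
\le t^{(j-k)/2}\beta\,\mathsf E^{C_{j,k}}e^{C\sqrt h\,\mathsf E}\pi .
\]
\item[(iv)] Let $A=b(\Lambda)e^\Lambda$ for a fixed polynomial $b$, and let
$A_k$, $k\le2$, be its expansion in powers of $h$ through order $h^k$. If
$\nabla_x^ia=\Op(\beta)$ for $i\le k$, then $Aa-A_ka$ is both
$\Op(h^k\beta)$ and $\dv_x\Op(h^{k+1}\beta)$.
\end{itemize}
\end{lemma}

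\begin{proof}
Convexity and smoothness give
\[
\pi(x+y,v+w)\le\pi(x,v)e^{|g(x)||y|+|v||w|},\qquad
\cE(x+y,v+w)\le2\cE(x,v)+|y|^2+|w|^2 .
\]
Hence the form of the bound \eqref{eq:class} is preserved by shifts of
size $C\sqrt h(\sqrt{\mathsf E}+|\xi|)$, followed by integration against a
polynomial times the standard Gaussian density of $\xi$. All shifts below
have this size.

For (i) and (ii), use
$\mathsf K_sa(x,v)=a(y,v)/\det(I_d-sh^2H(y))$, where $x=y-sh^2g(y)$. The
determinant lies in $[e^{-2h^2d},1]$. The identity in (ii) follows by
differentiating in $s$ against a test function. On $a/\pi$, the operator
$\mathsf O$ acts as the Ornstein--Uhlenbeck semigroup at time
$-\log\eta\le2\Gamma$. That semigroup and its generator
$\Delta_v-v\cdot\nabla_v$ preserve the form of \eqref{eq:class}.

For (iii), put the $x$-derivatives on the Gaussian kernel of
$e^{t\Lambda}$. Each $h\nabla_x$ produces a factor $t^{-1/2}$. Each
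$\nabla_v$ either falls on $a$ or produces a factor $t^{1/2}$.

For (iv), write $Aa(x,v)=\int a(x+hz,v)\mathsf k(z,v)\der z$. The kernel
$\mathsf k$ is a polynomial times the density of $\mathcal N(-v,2I_d)$ and
does not depend on $h$. Taylor's formula gives
\[
Aa-A_ka=\frac{h^{k+1}}{k!}\dv_x\int_0^1\!\!\int(1-s)^k\,z\,
(z\cdot\nabla_x)^ka(x+shz,v)\,\mathsf k(z,v)\der z\der s .
\]
This is the second claim. The same formula one order lower, or the kernel
representation itself when $k=0$, gives the first.
\end{proof}

\subsection{A weighted Hodge decomposition}

Let $\nabla^*\phi=g\cdot\phi-\dv\phi$ and $\cL=-\nabla^*\nabla$, and let
$P_t=e^{t\cL}$ be the overdamped Langevin semigroup. Divergences of matrix
fields are taken row by row.

\begin{lemma}\label{lem:hodge}
For $b\in C_c^\infty(\R^d;\R^d)$, put $b_*=\sup_{t\ge0}(P_t|b|^2)^{1/2}$.
There are a function $w$ and a matrix field $\mathsf M$, linear in $b$ and
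smooth with polynomially growing derivatives, such that
\[
Hb\,\mu=gw\,\mu+\dv(\mathsf M\mu),\qquad
|w|+|\mathsf M|\le(D+U)^Cb_* .
\]
Moreover, $\sup_{t\ge0}P_te^{U/4}\le e^{C(D+U)}$.
\end{lemma}

\begin{proof}
Let $\der X_t=-g(X_t)\der t+\sqrt2\der B_t$ with $X_0=x$, and let
$J_t=\partial X_t/\partial x$. Then $\dot J_t=-H(X_t)J_t$. Since
$H^2\preceq H$, every unit vector $e$ satisfies
\begin{equation}\label{eq:J}
|J_te|\le e^{-t/\kappa},\qquad\int_0^\infty|H(X_t)J_te|^2\der t\le1/2 .
\end{equation}
The semigroup $\vec P_t\psi=\E[J_t^\top\psi(X_t)]$ on vector fields has
generator $\cL-H$. Put $(\curl\psi)_{ij}=\partial_j\psi_i-\partial_i\psi_j$.
Direct calculation gives
\[
(H-\cL)\psi=\nabla\nabla^*\psi+\nabla^*\curl\psi,\qquad
\nabla^*\vec P_t=P_t\nabla^* .
\]
Define $\phi_t=\int_0^t\vec P_s(Hb)\der s$ and $\phi=\phi_\infty$. All
$x$-derivatives of the flow decay exponentially, so $\phi$ is smooth with
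bounded derivatives, and $(H-\cL)\phi=Hb$. The decomposition holds with
$w=\nabla^*\phi$ and $\mathsf M=wI_d-\curl\phi$. To bound these, we prove
two smoothing estimates.

First, let $\psi_s=\vec P_{t-s}\psi$. The process $J_s^\top\psi_s(X_s)$ is
a martingale with differential $\sqrt2J_s^\top\nabla\psi_s(X_s)\der B_s$.
Therefore $2\int_0^t\E|J_s^\top\nabla\psi_s(X_s)|^2\der s\le P_t|\psi|^2$.
The curl commutes with pull-back, so for every $s\le t$ we have
$\curl\vec P_t\psi=\E[J_s^\top(\curl\psi_s)(X_s)J_s]$. Averaging over $s$
gives
\begin{equation}\label{eq:curl}
|\curl\vec P_t\psi|^2\le(2/t)P_t|\psi|^2 .
\end{equation}

Second, let $f_t$ be the density of $X_t$ with respect to $\mu$. The
operator $\cL$ is conjugate to $\Delta-|g|^2/4+\Delta U/2$, and
$\Delta U\le d$. By the Feynman--Kac formula, its kernel on the diagonal
is at most $e^{dt/2}$ times that of $e^{t\Delta}$. Since
$U\ge|x|^2/(2\kappa)$, this gives
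\begin{equation}\label{eq:kernel}
\|f_t\|_{L^2(\mu)}^2=f_{2t}(x)\le e^{U(x)+dt}\{\kappa/(4t)\}^{d/2}.
\end{equation}
The entropy $\mu(f_t\log f_t)$ is at most the logarithm of
\eqref{eq:kernel}, and its derivative is $-I(t)$, where
$I(t)=\mu(|\nabla f_t|^2/f_t)$. By convexity of $U$, $I$ is nonincreasing.
Applying \eqref{eq:kernel} at time $\min\{t/2,1\}$, we obtain
$tI(t)\le C\{D+U(x)+d\log_+(1/t)\}$. Since
$P_t\nabla^*\psi(x)=\mu(\psi\cdot\nabla f_t)$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:div}
|\nabla^*\vec P_t\psi|^2\le(C/t)\{D+U+d\log_+(1/t)\}P_t|\psi|^2 .
\end{equation}

Now $\phi=\sum_t\vec P_t\phi_t$, where $t$ runs over $2^k$, $k\in\mathbb Z$.
By \eqref{eq:J},
\[
|\phi_t|^2\le\frac12\int_0^tP_s|b|^2\der s,\qquad
|\phi_t|\le\int_0^te^{-s/\kappa}P_s|b|\der s .
\]
Thus $(P_t|\phi_t|^2/t)^{1/2}\le\min\{\sqrt t,1,\kappa/\sqrt t\}\,b_*$.
The dyadic sum of these minima is at most $C\log(2\kappa)\le CD$, also
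after multiplication by $1+\log_+(1/t)$. Summing \eqref{eq:curl} and
\eqref{eq:div}, after taking square roots, proves the bound on $w$ and
$\mathsf M$.

For the last claim, use $\cL e^{U/4}\le(d/4)e^{U/4}$ when $t\le1$. When
$t\ge1$, use the Cauchy--Schwarz inequality,
$\|f_t\|_{L^2(\mu)}\le\|f_1\|_{L^2(\mu)}$, \eqref{eq:kernel} and
\eqref{eq:tail}.
\end{proof}

By Jensen's inequality and the last claim, $P_t$ acting in $x$ maps a
weight $\mathsf E^{C_j}e^{C\sqrt h\,\mathsf E}$ to a function bounded by
another such weight, uniformly in $t$. Let $a=\Op(\beta)$ be a compactly
supported vector field. We apply Lemma~\ref{lem:hodge} to
$(a/\pi)(\cdot,v)$ for each $v$. The construction commutes with
$\nabla_v$, so
\begin{equation}\label{eq:hodge}
Ha=g\,\Op(\beta)+\dv_x\Op(\beta),
\end{equation}
where the coefficient of $g$ is a scalar.

\subsection{Proof of Lemma~\ref{lem:density}}

Let $\mathcal Da=\mathsf K_1e^{hG}e^\Lambda a-a$ be the defect without
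refreshment. We write $\mathcal R(\beta)$ for any expression
\[
\dv_xa_0+\dv_v(ga_1+Ha_2),\qquad a_0,a_1,a_2=\Op(\beta),
\]
where $a_1$ is scalar. Both $G\Op(\beta)$ and $G\dv_x\Op(\beta)$ are of
this form, because $g\dv_xa=\dv_x(g\otimes a)-Ha$. By
Lemma~\ref{lem:calc}, every scalar $a=\Op(\beta)$ therefore satisfies
\begin{equation}\label{eq:corrector}
\mathcal Da=(e^\Lambda-1)a+hGa+\mathcal R(h^2\beta),\qquad
(e^\Lambda-1)a=\dv_x\Op(h\beta).
\end{equation}

\textbf{Step 1: resummation.}
We construct an approximation to $\Lambda(e^\Lambda-1)^{-1}\pi$. Fix a
smooth $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put
$\chi_h(t)=\chi(\sqrt h\,t)$ and $\sigma(t)=\frac12-\{t\}$, where $\{t\}$
is the fractional part. Define
\[
F(t)=\Lambda^2e^{t\Lambda}\pi,\qquad
\rho_0=(1-\Lambda/2)\pi+\int_0^\infty\chi_h(t)\sigma(t)F(t)\der t .
\]
We have
$\int_0^1\sigma F\der t=(e^\Lambda-1)\pi-\frac12\Lambda(e^\Lambda+1)\pi$.
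Periodicity of $\sigma$ then gives
\begin{equation}\label{eq:EM}
(e^\Lambda-1)\rho_0=\Lambda\pi+r,\qquad
r=\int_1^\infty\{\chi_h(t-1)-\chi_h(t)\}\sigma(t)F(t)\der t .
\end{equation}
Every term of $\Lambda^{k+2}$ contains at least $k+2$ factors $h\nabla_x$.
Put two of them on $\pi$ and apply Lemma~\ref{lem:calc}(iii) to the rest.
For $1\le t\le3h^{-1/2}$, we get
\begin{equation}\label{eq:F}
|\nabla_v^j\partial_t^kF(t)|\le h^2t^{(j-k)/2}\,
\mathsf E^{C_{j,k}}e^{C\sqrt h\,\mathsf E}\pi .
\end{equation}
The same bound holds for $h\nabla_xF$.

A bounded periodic function $\varsigma$ of mean zero has bounded periodic
antiderivatives of all orders. The integrand of $r$ is supported where
$t\ge h^{-1/2}$. Integrating $\nabla_v^jr$ by parts $j+20$ times and using
\eqref{eq:F} gives $r=\Op(h^6)$. Similarly, put
\[
I[\varsigma]=\int_0^\infty\chi_h(t)\varsigma(t)F(1+t)\der t .
\]
After $j+3$ integrations by parts, the integrand of
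$\nabla_v^jI[\varsigma]$ decays like $(1+t)^{-3/2}$. Thus $I[\varsigma]$
and $h\nabla_xI[\varsigma]$ are $\Op(h^2)$. One integration by parts, with
$\sigma_1=\frac12(\{t\}^2-\{t\}+\frac16)$, gives
\[
I[\sigma]=\tfrac1{12}F(1)+\Lambda I[\sigma_1]+\Op(h^6),
\]
where the last term contains $\chi_h'$ and is estimated like $r$.
Moreover,
$\Lambda I[\sigma_1]=h\dv_x\{(h\nabla_x-v)I[\sigma_1]\}=\dv_x\Op(h^3)$.

Now $e^\Lambda\rho_0=e^\Lambda(1-\Lambda/2)\pi+I[\sigma]$. We apply
Lemma~\ref{lem:calc}(iv), with $k=2$, to
$e^\Lambda(1-\Lambda/2+\Lambda^2/12)=1+\Lambda/2+\Lambda^2/12+\cdots$.
This yields
\begin{equation}\label{eq:rho}
e^\Lambda\rho_0=\Bigl\{1+\frac h2S
+h^2\Bigl(\frac12\Delta_x+\frac1{12}S^2\Bigr)\Bigr\}\pi+r_1,
\end{equation}
where $r_1=\Op(h^2)$ and also $r_1=\dv_x\Op(h^3)+\Op(h^3)$. By
\eqref{eq:EM}, $\rho_0=\pi+\Op(h)$.

\textbf{Step 2: the term of order $h^3$.}
We expand $e^{hG}$ by Taylor's formula in $v$. Using \eqref{eq:rho},
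$(S+G)\pi=0$ and $hGr_1=\mathcal R(h^4)$, we get
\[
(e^{hG}-1)e^\Lambda\rho_0
=hG\pi+h^3\Bigl\{\frac12G\Delta_x\pi+\frac1{12}G(S^2-G^2)\pi\Bigr\}
+\mathcal R(h^4).
\]
Also $e^{hG}e^\Lambda\rho_0=(1-\frac h2v\cdot g)\pi+\Op(h^2)$. By
Lemma~\ref{lem:calc}(ii),
\[
(\mathsf K_1-1)e^{hG}e^\Lambda\rho_0
=-h^2\Delta_x\pi-\frac{h^3}2\dv_x\{g(v\cdot g)\pi\}+\dv_x\Op(h^4).
\]
Add these two equations to \eqref{eq:EM}. The terms of order $h$ and $h^2$
cancel. For the remaining ones, we use
\[
G\Delta_x\pi-\dv_x\{g(v\cdot g)\pi\}=-(g\cdot Hv)\pi,\qquad
(S^2-G^2)\pi=(|g|^2-v\cdot Hv)\pi .
\]
We obtain
\[
\mathcal D\rho_0=h^3\Bigl\{\frac1{12}(v\cdot g)(v\cdot Hv-|g|^2)
-\frac23g\cdot Hv\Bigr\}\pi+\mathcal R(h^4)+\Op(h^6).
\]
The first term equals $-h(S+G)\rho_1$, where
\[
\rho_1=h^2\Bigl\{\frac1{24}(v\cdot g)^2-\frac13|g|^2\Bigr\}\pi .
\]
This function does not contain $H$, so both $\rho_1$ and $\nabla_x\rho_1$
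are $\Op(h^2)$. Lemma~\ref{lem:calc}(iv), with $k=1$, gives
$(e^\Lambda-1)\rho_1=hS\rho_1+\dv_x\Op(h^4)$. By \eqref{eq:corrector},
\[
\mathcal D(\rho_0+\rho_1)=\mathcal R(h^4)+\Op(h^6).
\]

\textbf{Step 3: removing the velocity divergence.}
Let $k\in\{4,5\}$. Suppose that $\rho=\pi+\Op(h)$ satisfies
\begin{equation}\label{eq:induct}
\mathcal D\rho=\dv_x\Op(h^4)+\Op(h^6)+\dv_v(ga_1+Ha_2),\qquad
a_1,a_2=\Op(h^k).
\end{equation}
We may assume that $a_2$ has compact support, because
$\{1-\chi(h\cE)\}a_2=\Op(h^6)$. By \eqref{eq:hodge}, the last term in
\eqref{eq:induct} equals $Ga+\dv_x\Op(h^k)$ for a scalar $a=\Op(h^k)$. By
\eqref{eq:corrector},
\[
\mathcal D(a/h)=Ga+\dv_x\Op(h^k)+\mathcal R(h^{k+1}).
\]
Thus $\rho-a/h$ satisfies \eqref{eq:induct} with $k+1$ in place of $k$.
Starting from $\rho_0+\rho_1$ and doing this twice, we obtain
$\rho=\pi+\Op(h)$ with $\mathcal D\rho=\dv_x\Op(h^4)+\Op(h^6)$. Finally,
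\[
\mathsf P\rho-\rho=\mathcal D\rho
+\mathsf K_1e^{hG}e^\Lambda(\mathsf O-1)(\rho-\pi)
=\mathcal D\rho+\Op(\Gamma h),
\]
which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:exact}}

Let $\mathcal G=\{\cE\le D^4\}$. On $\mathcal G$, a function of class
$\Op(1)$ is $\lesssim\pi$ in absolute value. By \eqref{eq:tail}, its $L^1$
norm outside $\mathcal G$ is negligible. Let $\nu$ be the probability
density proportional to $\rho1_{\mathcal G}+\pi1_{\mathcal G^c}$. Then
$|\nu/\pi-1|\lesssim h$. Since $\mathsf P$ contracts $L^1$,
Lemma~\ref{lem:density} gives
\[
\mathsf P\nu-\nu=\dv_xB+r+r' .
\]
Here $B=\Op(h^4)$, $|r|\le p\nu/2$ everywhere for some
$p\lesssim h^6+\Gamma h$, and $\|r'\|_{L^1}$ is negligible. Integrating
shows that $\int r$ is negligible too. Let $\lambda$ be the probability
density proportional to $p\nu-(1-p)r$. Starting from $\nu$, the law after
(a) and (b) is
\[
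\nu'=(1-p)\mathsf P\nu+p\lambda=\nu+(1-p)\dv_xB+r'',
\]
with $\|r''\|_{L^1}$ negligible. Lemma~\ref{lem:calc} gives
$\mathsf P\pi=\pi+\Op(h)$, so $\min\{\nu,\nu'\}\ge\pi/4$ on $\mathcal G$.
We choose $\beta\lesssim h^4$ such that $|B|\le\beta\min\{\nu,\nu'\}$ on
$\mathcal G$.

For a closed set $A\subset\R^{2d}$ with sections $A_v$, put
\[
A^\beta=\{(x,v):\operatorname{dist}(x,A_v)\le\beta\},\qquad
\varphi(x,v)=\{1-\operatorname{dist}(x,A_v)/\beta\}_+ .
\]
Then $|\nabla_x\varphi|\le\beta^{-1}1_{\{0<\varphi<1\}}$ almost
everywhere, and
\begin{align*}
\nu'(A)-\nu(A^\beta)
&\le\int\varphi\,(\nu'-\nu)-\int_{\{0<\varphi<1\}}\min\{\nu,\nu'\}\\
&\le\int\bigl(|B|/\beta-\min\{\nu,\nu'\}\bigr)_++\|r''\|_{L^1}.
\end{align*}
The right-hand side is negligible and does not depend on $A$. We now use
the theorem of \citet{strassen}. It states that, if $\mathcal S$ is a
closed relation and $\nu'(A)\le\nu(\mathcal S(A))+\vartheta$ for all
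closed $A$, then some coupling of $\nu'$ and $\nu$ gives $\mathcal S$
probability at least $1-\vartheta$. Apply it to the relation
$\{v=v',\,|x-x'|\le\beta\}$, and let $\mathsf T$ be the conditional law of
the second point given the first.\qed

\subsection{Proof of Lemma~\ref{lem:mix}}

Let $Z_n=(X_n,V_n)$ be the \emph{stationary} corrected chain. Write the
initial density in the lemma as $(1+f_0)\nu$, and put $F=f_0(Z_0)$. Then
$\E F=0$ and $|F|\le e^{D^3}$. The density at time $n$ is $(1+f_n)\nu$,
where $f_n(Z_n)=\E[F\mid Z_n]$. The norms $E_n=\|f_n\|_{L^2(\nu)}$ are
nonincreasing, and we must show that they fall below $h$. In what follows
we assume $E_n\ge h$.

Unmarked norms and inner products are those of $L^2(\pi)$. Put
$u_n=f_n\nu/\pi$, let $q_n(x)$ be its Gaussian average over $v$, and
define
\[
R_n=\|u_n-q_n\|,\qquad\tilde q_n=(1-h^2\cL)^{-1}q_n,\qquad
\phi_n=\nabla(-\cL)^{-1}\tilde q_n .
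\]
Note that $\mu(q_n)=0$ and $\nabla^*\phi_n=\tilde q_n$. The spectral
theorem, the Poincar\'e inequality and Bochner's inequality
$\|\nabla^2\psi\|\le\|\cL\psi\|$ give
\begin{equation}\label{eq:elliptic}
\|\tilde q_n\|+h\|\nabla\tilde q_n\|+\kappa^{-1/2}\|\phi_n\|
+\|\nabla\phi_n\|\le CE_n .
\end{equation}
For the step from $n$ to $n+1$, we write $W,Y,\zeta,\xi$ for the variables
with index $n+1$ in \eqref{eq:split}. In expectations involving this step,
$F$ can be replaced by $f_n(Z_n)$.

\textbf{Step 1: the two noises.}
The state $Z_{n+1}$ depends on the past only through $(X_n,W)$. Hence
\[
E_n^2-E_{n+1}^2\ge\inf_\psi\E\{f_n(X_n,V_n)-\psi(X_n,W)\}^2 .
\]
We have $\nu\ge\pi/2$, and under $\pi$ the refreshment contracts functions
of zero velocity average by the factor $\eta$. The infimum is therefore at
least $\frac12(1-\eta^2)$ times the squared distance from $f_n$ to the
functions of $x$. Since $\|u_n-f_n\|\lesssim hE_n$, we get
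\begin{equation}\label{eq:micro}
R_n^2\lesssim(E_n^2-E_{n+1}^2)/\Gamma+h^2E_n^2 .
\end{equation}

The state $Z_{n+1}$ also depends on the past only through $(X',V_n)$,
where $X'=X_n+\sqrt2h\xi$. Let $\psi(X',V_n)=\E[F\mid X',V_n]$ and
$\bar\psi(x,v)=\E\psi(x+\sqrt2h\xi,v)$. Then
$E_{n+1}^2\le\E\psi^2=\langle u_n,\bar\psi\rangle$. Differentiating the
Gaussian kernel gives
$\|\bar\psi\|^2+h^2\|\nabla_x\bar\psi\|^2\le3\E\psi^2$. Splitting
$u_n=q_n+(u_n-q_n)$, we obtain
\begin{equation}\label{eq:macro}
E_{n+1}^2\le C\{\langle q_n,\tilde q_n\rangle+R_n^2\}.
\end{equation}

\textbf{Step 2: displacements.}
Let $\E^\circ$ denote expectation given that no replacement (b) occurs in
the present step. After a replacement, the state is independent of $F$.
Therefore
\begin{equation}\label{eq:regen}
\E[F\psi(Z_{n+1})]=(1-p)\E^\circ[F\psi(Z_{n+1})].
\end{equation}
Let $\mathcal A$ be the event that $\cE(Z_n),|\zeta|^2,|\xi|^2\le D^4$ and
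that (c) does not fail. Under $\E^\circ$, its complement has negligible
probability. On $\mathcal A$, all energies are $\lesssim1$,
$|Y-X_n|\lesssim h$, $|X_{n+1}-Y|\lesssim h^2$ and $V_{n+1}=W-hg(Y)$.

Under $\E^\circ$, the laws of $Z_n$ and $Z_{n+1}$ are at most $C\pi$. By
convexity, the law of $Y$ is at most $2\mu e^{3h^2|g|^2/2}$. Hence, on
$\mathcal A$, each of $X_n,Y,X_{n+1}$ has law at most $C\mu$. For each of
these three points $\Xi$, H\"older's inequality and \eqref{eq:tail} also
show that
\[
e^{D^3}\E^\circ\bigl[(1+|W|+|g(Y)|+|V_{n+1}|)\,|\psi(\Xi)|\,
1_{\mathcal A^c}\bigr]
\]
is a negligible multiple of $\|\psi\|$. Since $E_n\ge h$ and
$\kappa/h\le e^D$, all contributions of $\mathcal A^c$ below are absorbed
in the stated errors.

We claim that, for $\psi\in H^1(\mu)$,
\begin{equation}\label{eq:disp}
\begin{aligned}
\E^\circ[1_{\mathcal A}|\psi(Y)-\psi(X_n)|^2]
&\lesssim h^2\|\nabla\psi\|^2,\\
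\E^\circ[1_{\mathcal A}|\psi(X_{n+1})-\psi(Y)|^2]
&\lesssim h^4\|\nabla\psi\|^2 .
\end{aligned}
\end{equation}
Indeed, if $|x-x'|\le l$, the balls of radius $2dl$ about $x$ and $x'$
overlap in at least half of their volume. Thus $|\psi(x)-\psi(x')|$ is at
most twice the average, over $|y|\le2dl$, of
$|\psi(x+y)-\psi(x)|+|\psi(x'+y)-\psi(x')|$. Write each difference as a
line integral of $\nabla\psi$. Then use the bounds on the three laws, and
the fact that $\mu(x)\le2\mu(x+y)$ when $U(x)\lesssim1$ and
$|y|\lesssim h$. This proves \eqref{eq:disp}.

By \eqref{eq:regen} and \eqref{eq:disp}, we have
$|\langle q_{n+1}-(1-p)q_n,\psi\rangle|\lesssim hE_n\|\nabla\psi\|$ for
every $\psi$ of mean zero. Consequently,
\begin{equation}\label{eq:phi}
\|\phi_{n+1}-(1-p)\phi_n\|\lesssim hE_n .
\end{equation}

\textbf{Step 3: the mixed term.}
Define
\[
\mathcal C_n=\E[F\,V_n\cdot\phi_n(X_n)]
=\langle u_n-q_n,v\cdot\phi_n\rangle ,
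\]
so that $|\mathcal C_n|\le C\sqrt\kappa R_nE_n$. Write $\phi=\phi_{n+1}$,
and let $\approx$ mean equality up to an error $\lesssim hE_n(R_n+hE_n)$.
By \eqref{eq:elliptic}, \eqref{eq:regen} and \eqref{eq:disp},
\begin{align*}
\frac{\mathcal C_{n+1}}{1-p}&\approx\E[F\{W-hg(Y)\}\cdot\phi(Y)]\\
&=\E[F\,W\cdot\phi(X_n)]-h\E[F\tilde q_{n+1}(Y)]+\E[F\Theta],
\end{align*}
where $\Theta=W\cdot\{\phi(Y)-\phi(X_n)\}-h\dv\phi(Y)$. We treat the three
terms in turn.

The first is
$\eta\langle u_n-q_n,v\cdot\phi\rangle\approx\eta(1-p)\mathcal C_n$, by
\eqref{eq:phi}. In the second, \eqref{eq:elliptic} and \eqref{eq:disp}
allow us to replace $Y$ by $X_{n+1}$ under $\E^\circ$. This gives
$(1-p)h\E[F\tilde q_{n+1}(Y)]\approx
h\langle q_{n+1},\tilde q_{n+1}\rangle$.

For the third, let $\E_\pi$ denote expectation with $Z_n\sim\pi$. Under
it, $W$ is standard Gaussian and independent of $(X_n,\xi)$. Gaussian
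integration by parts in $W$ gives $\E_\pi[\Theta\mid X_n]=0$. Thus
\[
\E[F\Theta]=\E_\pi[u_n\Theta]=\E_\pi[(u_n-q_n)\Theta]\approx0,
\]
because $1_{\mathcal A}\Theta$ has $L^2$ norm $\lesssim hE_n$.

Finally, $p/\Gamma\lesssim\varepsilon_h$, so $p\le\Gamma$. Since
$\Gamma\sqrt\kappa=h$, we have $\eta(1-p)^2\mathcal C_n\approx\mathcal C_n$.
Altogether,
\begin{equation}\label{eq:virial}
h\langle q_{n+1},\tilde q_{n+1}\rangle
\approx\mathcal C_n-\mathcal C_{n+1}.
\end{equation}

\textbf{Step 4: summation.}
Suppose that $E_{j+k+1}\ge h$. Sum \eqref{eq:virial} over $j\le n<j+k$.
The boundary terms are at most $C\sqrt\kappa E_j^2=ChE_j^2/\Gamma$. By
\eqref{eq:micro}, $\sum_{n=j}^{j+k}R_n^2\lesssim E_j^2(1/\Gamma+kh^2)$.
Using \eqref{eq:macro}, monotonicity of $E_n$ and the Cauchy--Schwarz
inequality, we get
\[
kE_{j+k+1}^2\lesssim E_j^2\bigl\{1/\Gamma+(k/\Gamma)^{1/2}+kh\bigr\}.
\]
For $k=\lceil D^C/\Gamma\rceil$ with $C$ large, this gives
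$E_{j+k+1}\le E_j/2$. Since $E_0\le e^{D^3}$ and $h\ge e^{-D}$, at most
$2D^3$ such blocks are needed.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose $C_1$ so that Lemma~\ref{lem:mix} applies after $N-2$ steps.
Consider the Markov chain $(Y_n,W_n)$ of Lemma~\ref{lem:split}. We first
show that, from every state with $\cE\le D^2$ and for $N\le n\le2N$,
\begin{equation}\label{eq:block}
\TV(\Law(Y_n),\mu)\lesssim\varepsilon_h,\qquad
\mathbb P\{\cE(Y_n,W_n)>D^2\}\le e^{-cD^2}.
\end{equation}
Both conclusions are preserved by a change of measure whose density
$\mathsf L$ satisfies
\begin{equation}\label{eq:LR}
\E|\mathsf L-1|\lesssim\varepsilon_h,\qquad\E\mathsf L^2\le2 .
\end{equation}
For the second conclusion, this is the Cauchy--Schwarz inequality.

The noise variances in Lemma~\ref{lem:split} are $1+O(\Gamma)$. Over $2N$
steps, the density of the noise with respect to standard Gaussian noise
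satisfies
$\E(\mathsf L-1)^2\le e^{CNd\Gamma^2}-1\lesssim\Gamma\le\varepsilon_h^2$.
It is therefore enough to prove \eqref{eq:block} with unit variances.

The pair $(Y_1,W_1)$ is Gaussian, with density at most
$(h\sqrt\Gamma)^{-d}$. We condition on $|\xi_1|,|\zeta_1|\le D$, an event
of probability at least $1-e^{-cD^2}$. On it, $\cE(X_1,V_1)\le CD^2$.
Since $\pi\ge(C\kappa)^{-d/2}e^{-\cE}$, the conditional density of
$(X_1,V_1)$ is at most $e^{D^3}\nu$.

Run the corrected chain from this law for $2N$ steps, starting at time
one. By Lemma~\ref{lem:mix}, its state at time $n-1$ has $\chi^2$
divergence at most $h^2$ from $\nu$. Moreover, $|\nu/\pi-1|\lesssim h$. If
that state had law $\pi$, then $(Y_n,W_n)$ would have density
$e^\Lambda\pi=\pi+\Op(h)$. Together with \eqref{eq:tail}, this proves
\eqref{eq:block} for the corrected chain. The probability that (c) ever
fails is at most $2Ne^{D^3}$ times a negligible quantity, and so is
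negligible.

It remains to remove the corrections. Let $\delta_k$ be the displacement
made by (c) in producing $X_k$. Set $\delta_k=0$ if $k=1$ or if that move
fails. Change measure by
\[
\mathsf L=\frac{1_{\{\text{no replacement occurs}\}}}{(1-p)^{2N}}
\prod_{k=1}^{2N}\exp\Bigl\{-\frac{\delta_k\cdot\xi_{k+1}}{\sqrt2\,h}
-\frac{|\delta_k|^2}{4h^2}\Bigr\}.
\]
Under the new measure, the vectors $\xi_{k+1}+\delta_k/(\sqrt2h)$ and
$\zeta_{k+1}$ are independent standard Gaussians. Until the first failure,
$(Y_k,W_k)$ solves \eqref{eq:split} driven by these vectors. Since
$|\delta_k|\le\beta$,
\[
\E\mathsf L^2\le(1-p)^{-2N}e^{N\beta^2/h^2},\qquad
\E|\mathsf L-1|\le C(Np+\sqrt N\beta/h).
\]
Here $Np\lesssim h^6/\Gamma+h$ and $\sqrt N\beta/h\lesssim h^3/\sqrt\Gamma$.
Hence \eqref{eq:LR} holds, and failures remain negligible under the new
measure. This proves \eqref{eq:block}.

The initial state of Lemma~\ref{lem:split} has $\cE\le D^2$ with
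probability at least $1-e^{-cD^2}$. Given $N\le n\le Ne^D$, write
$n=kN+n'$ with $N\le n'<2N$. We apply the second bound in \eqref{eq:block}
to the first $k$ blocks of length $N$, and the first bound to the last
$n'$ steps. By the Markov property,
\[
\TV(\Law(Y_n),\mu)\le D^C\varepsilon_h+e^{D-cD^2}.
\]
The last term is at most $e^{-D}\le h$. Choosing $C_2$ sufficiently large
proves \eqref{eq:main}.\qed

\end{document}
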